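\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\dw}{d_{\rm Wass}}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\ex}{ex}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Gaussian fluctuation for Wishart tensors with long memory:\\
phase diagram and a sharp transition}
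\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Wick-ordered Wishart $p$-tensor, $p\ge3$, of an $n\times d$ Gaussian matrix with a nondegenerate row covariance $r$ and a strictly convex column covariance $s(k)\sim c_sk^{-\alpha}$, $\alpha>1/p$. We prove that it becomes Gaussian in total variation at $d=n^{\gamma+o(1)}$, where $\gamma$ is the largest of three numbers: $p$ or $3p/2$ (for $p$ odd or even), $p/(2\alpha)$, and $(p-1)/(p\alpha-1)$. When the third is strictly the largest, polynomials of low degree already have Gaussian means at a smaller power of $n$. In that range, with the further restriction $\alpha<1/2$ if $p=3$, the distance jumps from $0$ to $1$ when $n^{p-1}d^{1-p\alpha}$ crosses a constant, which we identify by a variational formula. The proofs use a multiscale form of the Malliavin--Stein method.
\end{abstract}

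\noindent{\it Abbreviated title}: Wishart tensors with long memory

\section{Introduction and main results}

Fix $p\ge3$, and let $\{X_{ij}:i,j\ge1\}$ be a centered Gaussian array with
\[
\E[X_{ij}X_{i'j'}]=r(i-i')\,s(j-j'),\qquad r(0)=s(0)=1.
\]
Throughout, the matrices $\Sigma_n=(r(i-i'))_{i,i'\le n}$ are invertible, and
\begin{equation}\label{H}
w_m:=s(m-1)-2s(m)+s(m+1)>0\quad(m\ge1),\qquad s(k)\sim c_sk^{-\alpha}\quad(k\to\infty),
\end{equation}
with $c_s>0$ and $\alpha>1/p$. The main example is fractional Gaussian noise of Hurst index $\frac12<H<1-\frac1{2p}$, for which $\alpha=2-2H$. Write $\X_k=(X_{1k},\dots,X_{nk})^T$. The Wishart $p$-tensor is
\begin{equation}\label{F}
F=\frac1{\sqrt{p!}\,\sigma_d}\sum_{k=1}^d\wick{\X_k^{\otimes p}},\qquad
\sigma_d^2=\sum_{k,l=1}^ds(k-l)^p\sim\sigma^2d,\qquad \sigma^2=\sum_{k\in\Z}s(k)^p,
\end{equation}
where colons denote the Wick product. It takes values in the space $V$ of symmetric $p$-tensors over $\R^n$, with the Hilbert--Schmidt norm $|\cdot|$. Let $Z$ be the centered Gaussian tensor with the covariance of $F$. We write $\dtv$ for the total variation distance and $\dw$ for the $1$-Wasserstein distance on $V$.

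For fixed $n$, $F$ tends to $Z$ in law by the Breuer--Major theorem (see \cite{NP}). The question is how fast $n$ may grow with $d$. Put
\[
(\gamma_1,\Delta)=\begin{cases}(p,\ n^p/d),&p\text{ odd},\\ (3p/2,\ \sqrt{n^{3p/2}/d}\,),&p\text{ even},\end{cases}
\qquad\gamma_2=\frac p{2\alpha},\qquad\gamma_3=\frac{p-1}{p\alpha-1},
\]
and $\gamma=\max(\gamma_1,\gamma_2,\gamma_3)$. All limits are taken as $d\to\infty$, with $n=n(d)$.

\begin{theorem}\label{T1}
{\rm(i)} For every $\varepsilon>0$ there are $C,c>0$ such that, if $d\ge n^{\gamma_1}$ and $d\ge n^{\max(\gamma_2,\gamma_3)+\varepsilon}$,
\[
\dtv(F,Z)+\|\Sigma_n\|_\op^{-p/2}\,\dw(F,Z)\le C(\Delta+d^{-c}).
\]
{\rm(ii)} If $d=o(n^\gamma)$, then $\dtv(F,Z)\to1$.
\end{theorem}

Polynomial test functions have their own exponent,
\[
\gamma_0=\max\Big(\gamma_1,\gamma_2,\frac p{2(p\alpha-1)}\Big).
\]

\begin{theorem}\label{T2}
{\rm(i)} For every $\varepsilon>0$ there is $c>0$ such that, if $d\ge n^{\gamma_0+\varepsilon}$, then $\E P(F)-\E P(Z)\to0$ uniformly over polynomials $P$ of degree at most $d^c$ with $\Var P(Z)\le1$.

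{\rm(ii)} If $d=o(n^{\gamma_0})$, there are polynomials $P$ of degree at most $4$ with $\E P(F)-\E P(Z)\to\infty$ and $\Var P(F)+\Var P(Z)=O(1)$.
\end{theorem}

We have $\gamma_0<\gamma$ exactly when $\gamma_3>\max(\gamma_1,\gamma_2)$, that is, when $\alpha<\alpha_*$, where
\[
\alpha_*=\frac59\quad(p=3),\qquad\alpha_*=\frac38\quad(p=4),\qquad\alpha_*=\frac p{p^2-2p+2}\quad(p\ge5).
\]
To describe the transition in this range, set $a_j=\int_0^1x^{-\alpha}\cos(\pi jx)\,dx\ge0$ and $h_j(x)=\cos(\pi jx)+\sin(\pi jx)$ for $j\in\Z$. For a matrix $Q$ indexed by a finite subset of $\Z$, let
\[
\xi(Q)=\int_0^1\!\!\int_0^1\Big(\sum_{i,j}\sqrt{a_ia_j}\,Q_{ij}h_i(x)h_j(x')\Big)^pdx\,dx'.
\]
With the infimum running over all such symmetric $Q$ with $0\le Q<I$ and $\xi(Q)>0$, define
\begin{equation}\label{betac}
\beta_c=\inf_Q\frac{-\tr Q-\log\det(I-Q)}{\xi(Q)},\qquad
\beta_{n,d}=\frac{c_s^p}{p!\,\sigma^2}\,n^{p-1}d^{1-p\alpha}.
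\end{equation}

\begin{theorem}\label{T3}
Suppose that $1/p<\alpha<\alpha_*$, and that $\alpha<1/2$ if $p=3$. Then $0<\beta_c<\infty$ and
\[
\dtv(F,Z)\longrightarrow\begin{cases}0&\text{if }\limsup\beta_{n,d}<\beta_c,\\1&\text{if }\liminf\beta_{n,d}>\beta_c.\end{cases}
\]
If $\|\Sigma_n\|_\op$ and $\|\Sigma_n^{-1}\|_\op$ are bounded, $\dw(F,Z)$ tends to $0$ in the first case and to $\infty$ in the second.
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(1)] For $p=3$ and fractional Gaussian noise, $\gamma=3$ if $1/2<H\le13/18$, and $\gamma=2/(5-6H)$ if $13/18<H<5/6$. The exponent $\gamma_2$ is strictly dominant on some interval exactly when $p\ge5$.
\item[(2)] Take independent rows, $\alpha<\alpha_*$ and $n^{\gamma_0+\varepsilon}\le d=o(n^\gamma)$. By Lemma \ref{closed}, each cumulant tensor of $F$ of order at least $3$ tends to $0$ in Hilbert--Schmidt norm, and yet $\dtv(F,Z)\to1$. In dimension one, by contrast, the third and fourth cumulants control the distance \cite{NP15}.
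\item[(3)] The upper bounds pass to any subfamily of entries, such as the off-diagonal ones. The lower bounds are proved for the whole tensor. We do not determine the constant when $p=3$ and $1/2\le\alpha<5/9$.
\end{itemize}
\end{remark}

For Wishart matrices with independent entries the threshold is $d\asymp n^3$ \cite{BDER,JL}. For tensors with independent columns, Nourdin and Zheng \cite{NZ} and Mikulincer \cite{Mik} showed that $d\gg n^{2p-1}$ suffices. Our starting point is the work of Nourdin and Pu \cite{NPu} on the off-diagonal part of \eqref{F}. Under \eqref{H}, and for $\|r\|_{\ell^1}$ close to $1$, their Wasserstein bound is of order $\sqrt{n^{2p-1}/d}$ if $\alpha>3/4$ and $\sqrt{n^{2p-1}d^{2-4\alpha}}$ if $\alpha<3/4$. It gives no convergence for $\alpha\le1/2$.

The closest result is that of De and Kunisky \cite{DK}. For the off-diagonal tensor of a matrix with independent Gaussian entries, they obtained the threshold $n^{\gamma_1}$ and the rate $\Delta$, and showed that polynomial tests reach this threshold. They also produced a gap between polynomial and arbitrary tests, at the level of exponents, by diluting the summands with independent Gaussian noise. The theorems above show that stationary correlation creates such a gap by itself, and they locate the transition.

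The mechanism is as follows. The lowest frequencies of the sequence $(\X_k)$ contribute a tensor of low rank to $F$. The remaining frequencies act as Gaussian noise, so that $F$ resembles the spiked tensor model of \cite{MR}. Formula \eqref{betac} comes from the free energy of finite-rank spiked tensors, computed by Chen, Mourrat and Xia \cite{CMX}; see \cite{JLM,PWB} for rank one. The difficulty is that the noise is neither Gaussian nor independent of the spike. We use an iterated integration by parts as in \cite{NP10}, but split the field into scales and always integrate the finest scale first. The resulting sums are estimated by power counting in the spirit of \cite{FT}. The tests in Theorem \ref{T2} are graph invariants as in \cite{KMW,DK}.

\section{Preliminaries}

We take $d\ge2$. Constants $C,c>0$ never depend on $n$ or $d$, and $\|\cdot\|_q$ is the $L^q$ norm of $|\cdot|$. Test functions are smooth and bounded, with bounded derivatives.

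The tensors $F$ and $Z$ are the images under $(\Sigma_n^{1/2})^{\otimes p}$ of those built from independent rows. So \emph{we assume from now on that $\Sigma_n=I$}. Then $Z$ is standard Gaussian on $V$, and we take it independent of the array. Both distances are nondecreasing in $n$, since a smaller tensor is a projection of a larger one.

We use the product and diagram formulas freely \cite{NP}. For Gaussian polynomials of bounded degree with values in a normed space, all $L^q$ norms are equivalent. On Hilbert-valued polynomials of bounded degree, the divergence $\nabla^*$ is bounded in $L^2$. The constants in both facts are free of the dimension.

Let $U$ have a smooth positive density $f$ with respect to $\mathrm N(\theta,\varsigma^2I)$, where $\frac12\le\varsigma\le2$. Suppose that for all test functions $\phi:V\to V$,
\begin{equation}\label{stein}
\E\big[\langle U-\theta,\phi(U)\rangle-\varsigma^2\operatorname{div}\phi(U)\big]=\E\langle\Xi,\phi(U)\rangle .
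\end{equation}
Then $\varsigma^2\nabla\log f(U)=\E[\Xi\mid U]$. The logarithmic Sobolev, Pinsker and Talagrand inequalities \cite{BGL} give
\begin{equation}\label{fisher}
(\dtv+\dw)(U,\theta+\varsigma Z)\le C\|\Xi\|_2 .
\end{equation}
We also need the following two results.

\begin{proposition}[{\cite[Theorem 2.4]{BLNH}}]\label{nck}
Let $A\in\R^{D_1}\otimes\R^{D_2}\otimes(\R^D)^{\otimes q}$, and let $g_1,\dots,g_q$ be independent standard Gaussian vectors in $\R^D$. Then
\[
\E\|A[g_1,\dots,g_q]\|_\op\le C_q\log^{q/2}(D_1+D_2+D)\max_{S\subset\{1,\dots,q\}}\|A_S\|_\op .
\]
Here $A_S$ is $A$ viewed as a matrix whose row index consists of the first index and the Gaussian indices in $S$.
\end{proposition}

The same bound holds for $A[\wick{g^{\otimes q}}]$, which equals $q^{q/2}\E[A[g_1,\dots,g_q]\mid g]$ for $g=q^{-1/2}\sum g_i$.

\begin{proposition}[{\cite[Theorem 1.1]{CMX}}]\label{cmx}
Fix $A\in(\R^K)^{\otimes p}$. Let $\mathbf X$ be a random $n\times K$ matrix with $|\mathbf X|^2\le nK$. For $t\ge0$ and a $K\times K$ matrix $h\ge0$, observe $(\sqrt{2t}\,n^{(1-p)/2}\mathbf X^{\otimes p}A,\ \mathbf X\sqrt{2h})$ in standard Gaussian noise, and let $nf_n(t,h)$ be the log-likelihood ratio against pure noise. Assume that $\E f_n(0,\cdot)$ converges pointwise to a $C^1$ function $\psi$, and that $\E\sup|f_n-\E f_n|^2\to0$ on compact sets. Then
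\[
\lim_n\E f_n(t,0)=\sup_{Q\ge0}\inf_{h\ge0}\big\{t\langle A,Q^{\otimes p}A\rangle+\psi(h)-\tr(Qh)\big\}.
\]
\end{proposition}

\paragraph{Scales.}
Summing \eqref{H} twice gives P\'olya's representation $s(k)=\sum_{m\ge1}w_m(m-|k|)_+$, in which every term is a covariance. For $L\ge1$,
\begin{equation}\label{tail}
\sum_{m\ge L}mw_m\le2s(\lfloor L/2\rfloor)\le CL^{-\alpha}.
\end{equation}
Fix $\tau\in(0,w_1/2]$ and a large integer $J$, and put $L_i=d^{i/J}$. Let $s_0=\tau1_{\{0\}}$. For $1\le i\le J$, let $s_i$ be the sum of the terms with $L_{i-1}\le m<L_i$, with no upper limit if $i=J$, and with $s_0$ subtracted if $i=1$. Then
\begin{equation}\label{si}
0\le s_i\le\min(s,CL_{i-1}^{-\alpha}),\qquad s_i(k)=0\quad\text{for }L_i\le|k|<d .
\end{equation}
We realize $\X_k=\sum_{i=0}^J\X^i_k$, where the $\X^i$ are independent with covariances $s_i(k-l)I_n$. We may also write $\X^1_k$ as $\sqrt{w_1/2}\,\zeta_k$ plus an independent field, where $\zeta=(\zeta_k)$ is standard Gaussian in $\R^{nd}$.

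Let $F^{\rm w}$ be given by \eqref{F} with $\X^0$ in place of $\X$ and the same $\sigma_d$. Its covariance is $t_0I$, where $t_0=\tau^pd/\sigma_d^2\in[c,\tau^p]$. Put $F_u=F-(1-\sqrt u)F^{\rm w}$ for $u\in[0,1]$. Only $F_1=F$ is needed for Theorem \ref{T1}.

\paragraph{Diagrams.}
A \emph{diagram} $\G$ has vertices $1,\dots,v$, each with $p$ ordered half-edges. Some half-edges at distinct vertices are paired into $e$ \emph{edges}. The other $\ell=pv-2e$ are \emph{legs}, and $\G$ is \emph{closed} if $\ell=0$. Each half-edge indexes one factor of $(\R^n)^{\otimes pv}$. Let $I_\G$ be the tensor product of identity matrices along the edges, so that $|I_\G|^2=n^e$. Let $\Pi$ be the orthogonal projection onto $V^{\otimes v}$.

In a \emph{labelled} diagram every edge and every leg has a label $i\in\{0,\dots,J\}$. We then set
\begin{equation}\label{TG}
T_\G=(p!\sigma_d^2)^{-v/2}\sum_{k\in\{1,\dots,d\}^v}\ \prod_{\text{edges }ab}s_{i(ab)}(k_a-k_b)\ \Pi\Big(I_\G\otimes\wick{\bigotimes_{\text{legs }l}\X^{i(l)}_{k_{a(l)}}}\Big),
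\end{equation}
where $a(l)$ is the vertex of $l$. When working with $F_u$, we insert a factor $\sqrt u$ for each vertex at which all labels are $0$. Thus $F_u$ is the sum of $T_\G$ over the one-vertex diagrams. For a partition $\pi$ of the vertices, $\cut(\pi)$ is the number of edges between different blocks.

\begin{lemma}\label{power}
Take a loopless multigraph on $v$ vertices, with degrees at most $p$, and declare some of its edges rigid. For $L\ge2$, let $S$ be the sum of $\prod_{ab}(1+|k_a-k_b|)^{-\alpha}$ over the $k\in\{1,\dots,L\}^v$ with $k_a=k_b$ on rigid edges. Let $f$ be the maximum of $|\pi|-\alpha\cut(\pi)$ over partitions with $|\pi|\ge2$ that cut no rigid edge. Then $S\le(Cv\log L)^vL^{\max(1,f)}$. If $f<1$, then $S\le C_vL$.
\end{lemma}

\begin{proof}
Fix the order of the $k_a$, the smallest of them, and integers $0\le j_b\le\log_2L$ such that the $b$th gap $g_b$ satisfies $2^{j_b}\le1+g_b<2^{j_b+1}$. For $1\le j\le\max j_b$, let $\pi_j$ be obtained by cutting the ordered list at the gaps with $j_b\ge j$. If these data occur in $S$, then $\pi_j$ cuts no rigid edge. There are at most $\prod_j2^{|\pi_j|-1}$ choices of gaps. An edge cut by $\pi_j$ has $1+|k_a-k_b|\ge2^j$, so each term is at most $\prod_j2^{-\alpha\cut(\pi_j)}$. Hence $S\le v!\,L\sum_{(j_b)}2^{(f-1)\max j_b}$, and both bounds follow.
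\end{proof}

\section{Proof of Theorems \ref{T1} and \ref{T2}}

Three quantities govern the estimates:
\[
x=n^{p/2}d^{1-p\alpha},\qquad y=n^pd^{-2\alpha},\qquad z=n^{p-1}d^{1-p\alpha}\ge x .
\]
For a closed unlabelled diagram, put $W(\G)=(p!\sigma_d^2)^{-v/2}\sum_k\prod_{ab}s(k_a-k_b)$. The $v$th cumulant tensor of $F$ is the sum of $W(\G)\Pi I_\G$ over connected closed diagrams on $v$ vertices. Let $H_v:V\to V^{\otimes v}$ be the Hermite tensor of order $v$. Since $F$ has identity covariance,
\begin{equation}\label{herm}
\E H_v(F)=\sum_\G W(\G)\,\Pi I_\G ,
\end{equation}
where the sum is over closed diagrams whose components all have at least three vertices. Any labelling of a closed diagram satisfies $|T_\G|^2\le n^eW(\G)^2$, by \eqref{si}.

\begin{lemma}\label{closed}
Suppose that $n^p\le d$ and $x,y\le d^{-\kappa}$, with $0\le\kappa\le1$. If $\G$ is closed and connected with $v\ge3$, then $n^eW(\G)^2$ is bounded by both
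\[
C_v\big(\Delta^2+(\log d)^{2v}d^{-\kappa v/6}\big)\quad\text{and}\quad
(Cv\log d)^{2v}\big(\Delta^2d^{-(v-4)_+/2}+d^{-\kappa v/6}\big).
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{power} with $L=d$. The exponent $1$ contributes $(n^{p/2}/d)^vd^2\le\Delta^2d^{-(v-4)_+/2}$; note that $v=3$ forces $p$ to be even. A partition with at least two blocks contributes
\[
\prod_{B\in\pi}(n^{p/2}/d)^{|B|}d^{2-\alpha b_B},
\]
where $b_B\ge1$ edges leave $B$. The factor of $B$ equals $x$ if $|B|=1$. It is at most $y$ if $|B|=2$, because $b_B$ is then even. It is at most $d^{-(|B|-3)/2}y^{1/2}$ if $|B|\ge3$. In each case it is at most $d^{-\kappa|B|/6}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
(i) The supremum of $|\E P(F)-\E P(Z)|^2$ in degree at most $D$ is $\sum_{v=1}^D|\E H_v(F)|^2/v!$. Here $x,y,\Delta$ are bounded by a negative power of $d$, and \eqref{herm} has at most $(pv)^{pv/2}$ terms. Lemma \ref{closed} gives $|\E H_v(F)|\le((Cv\log d)^Cd^{-c'})^v$ for some $c'>0$. The sum tends to $0$ for $D=d^c$ with $c$ small.

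(ii) Passing to a subtensor, take $n=\lceil Kd^{1/\gamma_0}\rceil$ with $K\ge1$ fixed. If $p$ is even and $\gamma_0=\gamma_1$, let $\G$ be the triangle with $p/2$ edges on each side; then $W(\G)\ge cd^{-1/2}$. Otherwise let $\G$ be the $4$-cycle with multiplicities $p-1,1,p-1,1$. Keep in $W(\G)$ either the terms with all $k_a$ equal, or those with $k_1=k_2$ and $k_3=k_4$, or all terms. This gives
\[
W(\G)\ge c\max(d^{-1},d^{-2\alpha},d^{2-2p\alpha}).
\]
Put $a=n^{-e/2}\Pi I_\G$ and $P=\langle a,H_v\rangle$. Then $\E P(Z)=0$ and $\Var P(Z)\le v!$. All entries in \eqref{herm} are nonnegative, so $\E P(F)\ge cn^{e/2}W(\G)\ge cK$.

By the product formula, $P^2$ is a sum of terms $\langle a\otimes_ja,H_{2v-2j}\rangle$, one for each way of matching $j$ vertices of one copy of $a$ with $j$ vertices of the other. Lemma \ref{closed}, applied with $\kappa=0$ and with $d^{1/\gamma_0}$ in place of $n$, shows that $n^{e(\G')/2}W(\G')\le C_K(\log d)^8$ for every $\G'$ in \eqref{herm} with at most $8$ vertices.

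The terms with $j=v$ total at most $v!$. For $0<j<v$, connectedness of $\G$ shows that the corresponding flattening of $a$ has operator norm at most $n^{-1/2}$. Hence $|a\otimes_ja|\le n^{-1/2}$, and these terms have expectation $o(1)$. For $j=0$, the diagrams $\G'$ that do not join the two copies add up to $(\E P(F))^2$. For any other $\G'$ we have $\langle a\otimes a,\Pi I_{\G'}\rangle\le n^{e-1}$, because two different pairings of $4e$ points form at most $2e-1$ cycles. These terms also contribute $o(1)$. Thus $\Var P(F)\le v!+o(1)$, and we let $K\to\infty$ slowly.
\end{proof}

In the remaining lemmas of this section we assume, for some $\kappa\in(0,1]$, that
\begin{equation}\label{A}
n^p\le d,\qquad x,y\le d^{-\kappa}.
\end{equation}
Let $\mathsf D:\R^{nd}\to V$ be the Jacobian of $F$ with respect to $\zeta$. It is also that of $F_u$.

\begin{lemma}\label{jac}
We have $\mathsf D\mathsf D^T=\lambda(I-\mathsf B)$, where $\lambda=w_1pd/(2\sigma_d^2)$ and $\big\|\,\|\mathsf B\|_\op\big\|_q\le C_qd^{-c}$ for all $q$.
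\end{lemma}

\begin{proof}
For $a\in V$ with slices $a_1,\dots,a_n$,
\[
|\mathsf D^Ta|^2=\frac{\lambda}{(p-1)!\,d}\sum_{i,k}\langle a_i,\wick{\X_k^{\otimes(p-1)}}\rangle^2 .
\]
Let $\mathsf W_j=d^{-1}\sum_k\wick{\X_k^{\otimes2j}}$, viewed as an $n^j\times n^j$ matrix. The contractions of $a_i$ with itself are positive matrices of trace $|a_i|^2$. So the product formula gives $\|\mathsf B\|_\op\le C\sum_{j=1}^{p-1}\|\mathsf W_j\|_\op$.

Write $\X_k=g\,b_k$, with $g$ a standard Gaussian $n\times d$ matrix and $\langle b_k,b_l\rangle=s(k-l)$. Consider a flattening in Proposition \ref{nck} with $i\le j$ Gaussian indices on one side and $2j-i$ on the other. It is the tensor product of $d^{-1}\sum_kb_k^{\otimes i}(b_k^{\otimes(2j-i)})^T$ and $2j$ copies of $I_n$. At most $i+j$ copies have both indices on the same side; these have norm $\sqrt n$, and the others have norm $1$. We bound the norms of the Gram matrices by their row sums, and use $s^{2j-i}\le s^j$. The squared norm of the flattening is then at most $\varrho_i\varrho_j$, where $\varrho_i=n^id^{-1}\sum_{|k|<d}s(k)^i$. Now $\varrho_0\le2$, and for $1\le i\le p-1$,
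\[
\varrho_i\le C\log d\,\big(n^i/d+(nd^{-\alpha})^i\big)\le Cd^{-c}
\]
by \eqref{A} and $p\ge3$.
\end{proof}

\begin{lemma}\label{ibp}
There is $K\ge4$ such that the following hold with $t=d^{-K}$.

{\rm(i)} $(\dtv+\dw)(F,F+\sqrt tZ)\le C/d$ and $(\dtv+\dw)(Z,\sqrt{1+t}\,Z)\le C/d$.

{\rm(ii)} Let $U=F_u+\sqrt{t'}Z$ with $t'\ge t$. For a fixed $j$ and a tensor-valued Gaussian polynomial $P$ of bounded degree, there is another one, $P'$, such that $\|P'\|_2\le C\|P\|_2$ and
\[
\E\langle P,\nabla^j\phi(U)\rangle=\E\langle P',\phi(U)\rangle
\]
for all tensor-valued test functions $\phi$. These may also depend on variables independent of $(\zeta,Z)$.
\end{lemma}

\begin{proof}
(i) Only the bound on $\dtv(F,F+\sqrt tZ)$ needs proof. Let $\chi\in[0,1]$ be a smooth function of $\tr\mathsf B^{2q}$ that equals $1$ below $4^{-q}/2$ and $0$ above $4^{-q}$. For $q$ large, $\E(1-\chi)\le C/d$ by Lemma \ref{jac}. Where $\chi\ne0$ we have $\|\mathsf B\|_\op\le1/2$. All dimensions, and the moments of $\mathsf D$ and its derivative, are polynomial in $d$. Hence, for $a\in V$,
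\[
\big|\E[\chi\langle a,\nabla g(F)\rangle]\big|
=\big|\E\big[g(F)\,\nabla_\zeta^*(\chi\mathsf D^T(\mathsf D\mathsf D^T)^{-1}a)\big]\big|\le Cd^{C}|a|\,\|g\|_\infty .
\]
Applying this to translates of $g$ gives the same bound for $\E[\chi(g(F+a)-g(F))]$. Take $a=\sqrt tZ$ and $K$ large.

(ii) By iteration it is enough to treat $j=1$. With $\mathsf K=\lambda^{-1}\mathsf D^T\sum_{i<q}\mathsf B^i$ we have $I=\mathsf D\mathsf K+\mathsf B^q$. Let these operators act on the factor of $P$ that is paired with $\nabla$. The identity then holds for
\[
P'=\nabla^*_\zeta(\mathsf KP)+t'^{-1/2}\nabla_Z^*(\mathsf B^qP).
\]
H\"older's inequality and Lemma \ref{jac} give $\|P'\|_2\le C(1+d^{K/2-cq})\|P\|_2$. Take $q$ large.
\end{proof}

For a labelled diagram, let $\nu_i$ be the number of components of the graph formed by all vertices and the edges of label at most $i$. Fix a large number $N\ge3$. A diagram whose smallest leg label is $i$ is \emph{long} if $v\ge N\nu_i$. A diagram is \emph{$j$-final} if it is long or has no leg of label at most $j$.

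\begin{lemma}\label{expand}
Let $1\le j\le J$ and $U=F_u+\sqrt{t'}Z$. Let $T$ be the sum of $T_\G$ over a set of one-vertex diagrams, each with a leg of label at most $j$. Then
\begin{equation}\label{exp}
\E\langle T,\phi(U)\rangle=\E\big\langle\E[T\otimes F_u],\nabla\phi(U)\big\rangle+\sum_\G\E\langle T_\G,\nabla^{v-1}\phi(U)\rangle .
\end{equation}
The sum is over a finite list of $j$-final diagrams that does not depend on $n$, $d$ or $\phi$. They satisfy $\nu_j=1$ and $v\ge2$, with $v\ge3$ for the closed ones, and vertex $1$ has the labels of one of the initial diagrams. The function $\phi$ may also depend on the Gaussian variables that generate the $\X^i$, $i>j$.
\end{lemma}

\begin{proof}
If $g_1,\dots,g_\ell$ are jointly Gaussian and $D_1$ is the derivative in the direction of $g_1$, then $\E[\wick{g_1\cdots g_\ell}\,\Psi]=\E[\wick{g_2\cdots g_\ell}\,D_1\Psi]$. Suppose that $\G$ is not $j$-final. Apply this identity to a leg \emph{of smallest label}, and then use the chain rule and the product formula. We get
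\[
\E\langle T_\G,\nabla^{v-1}\phi(U)\rangle=\sum_{\G'}\E\langle T_{\G'},\nabla^v\phi(U)\rangle .
\]
Here $\G'$ is obtained by adding a vertex with arbitrarily labelled half-edges. The chosen leg, and possibly other legs, are joined to half-edges of the new vertex with the same label. We repeat this step until all diagrams are $j$-final. Taking $\phi$ linear in the first step shows that the closed two-vertex diagrams add up to $\E[T\otimes F_u]$.

If the procedure did not terminate, K\"onig's lemma would give an infinite branch. Let $i$ be the largest label chosen infinitely often along it. From some step on, each new vertex is attached by an edge of label at most $i$, so $\nu_i$ stays bounded. Then $v\ge N\nu_i$ at some step at which $i$ is chosen. That diagram is long, a contradiction.
\end{proof}

For a set $B$ of vertices, let $b_B$ be the number of its half-edges that are legs or lead out of $B$. Put
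\[
\omega_L(B)=d^{-|B|}\,n^{(p|B|+b_B)/2-1}\,L^{2-\alpha b_B},\qquad\ex(\pi)=\cut(\pi)-|\pi|+1 .
\]
For a connected diagram, $\ex(\pi)\ge0$.

\begin{lemma}\label{open}
Let $\G$ be connected, with $\ell\ge1$ legs, all of label at least $i$. Put $L=L_i$. Then
\begin{equation}\label{openb}
\|T_\G\|_2^2\le C_v(\log d)^{2v}\,(d/L)^{2\nu_i}\,d^{\alpha\ell/J}\,n\,\max_\pi n^{-\ex(\pi)}\prod_{B\in\pi}\omega_L(B),
\end{equation}
where $\pi$ runs over the partitions into connected blocks that cut no edge of label $0$. If all legs have label greater than $i$, the factor $d^{\alpha\ell/J}$ can be omitted. If in addition $\nu_i=1$ and $\ell\ge p$, then $(d/L)^2$ can be replaced by $d/L$.
\end{lemma}

\begin{proof}
By \eqref{si}, the Wick product in \eqref{TG} has squared $L^2$ norm at most $Cn^\ell L_{i-1}^{-\alpha\ell}$. This improves to $Cn^\ell L^{-\alpha\ell}$ if all leg labels exceed $i$.

In a nonzero term, the $k_a$ of each of the $\nu_i$ components lie in one of $O(d/L)$ intervals of length $2vL$. Each edge between components contributes at most $CL^{-\alpha}$. Apply Lemma \ref{power} in each component, with the edges of label $0$ rigid. This gives
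\[
\sum_k\prod_{ab}s_{i(ab)}(k_a-k_b)\le C(\log d)^v(d/L)^{\nu_i}\max_\pi L^{|\pi|-\alpha\cut(\pi)} .
\]
Splitting a disconnected block increases the exponent, so connected blocks suffice. Now \eqref{openb} follows from the triangle inequality and the identities
\[
\sum_Bb_B=2\cut(\pi)+\ell,\qquad e+\ell=1-\ex(\pi)+\sum_B\Big(\frac{p|B|+b_B}2-1\Big).
\]
In the last case, all $k_a$ are within $vL$ of $k_1$. The Wick products at $k$ and $k'$ then have inner product at most $Cn^\ell(L+|k_1-k_1'|)^{-\alpha\ell}$ in $L^2$. Since $\alpha\ell>1$, the sum over pairs of intervals costs $Cd/L$ instead of $(d/L)^2$.
\end{proof}

Let $B$ be a connected block in Lemma \ref{open}. Then $1\le b_B\le(p-2)|B|+2$, and $b_B$ is even if $|B|=2$. Since $n^{1/2}d^{-\alpha}\le1$,
\begin{equation}\label{ends}
\omega_1(B)\le\Big(\frac{n^{p-1}}d\Big)^{|B|},\qquad
\omega_d(B)\le\begin{cases}z,&|B|=1,\\ y,&|B|=2,\\ n^{-1/2}(n^p/d)\,y^{1/2}d^{-(|B|-3)/2},&|B|\ge3.\end{cases}
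\end{equation}
Put $\delta=\min(\kappa/6,1/p)$. As $\omega_{L_i}=\omega_1^{1-i/J}\omega_d^{i/J}$, we obtain
\begin{equation}\label{omega}
\omega_{L_i}(B)\le d^{-\delta|B|}\quad\text{if }|B|\ge2,\qquad
\omega_{L_i}(B)\le d^{-\delta(1-i/J)}z^{i/J}\quad\text{if }|B|=1 .
\end{equation}
Suppose now that $\G$ is long, that $i$ is its smallest leg label, and that the maximum in \eqref{openb} is at most $Cd^{-\delta'v}$. If $J\ge4\alpha p/\delta'$ and $N\ge10/\delta'$, then
\begin{equation}\label{long}
\|T_\G\|_2^2\le Cd^{3\nu_i-\delta'v/2}\le Cd^{-2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
(i) The hypotheses give \eqref{A} and $z\le d^{-\kappa}$ for some $\kappa>0$. By \eqref{omega}, the bound \eqref{long} holds for all long diagrams, with $\delta'=\delta$. Apply Lemma \ref{expand} with $j=J$, $T=F$ and $U=F+\sqrt tZ$. Every diagram in the sum is long or closed, and $\E\langle\sqrt tZ,\phi(U)\rangle=t\,\E\operatorname{div}\phi(U)$. Lemmas \ref{ibp}(ii) and \ref{closed} therefore give \eqref{stein} with $\theta=0$, $\varsigma^2=1+t$ and $\|\Xi\|_2\le C(\Delta+d^{-c})$. We conclude by \eqref{fisher} and Lemma \ref{ibp}(i).

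(ii) If $\gamma=\gamma_0$, use Theorem \ref{T2}(ii) and Chebyshev's inequality. Otherwise $\gamma=\gamma_3$, so $z\to\infty$. We then use the statistic $\max_{|w|=1}|\langle\,\cdot\,,w^{\otimes p}\rangle|$. By a net argument, its value at $Z$ is at most $C\sqrt n$ with probability tending to $1$.

Let $\bar X$ be $\sum_k\X_k$, normalized to be standard Gaussian. Put $w=\bar X/|\bar X|$ and $\E[\X_k\bar X^T]=\rho_kI$. The $\rho_k$ are nonnegative, with average at least $cd^{-\alpha/2}$. Given $\bar X$, the variable $\langle F,w^{\otimes p}\rangle$ is a Gaussian polynomial of degree at most $p$ with mean
\[
(p!\sigma_d^2)^{-1/2}H_p(|\bar X|)\sum_k\rho_k^p ,
\]
where $H_p$ is the scalar Hermite polynomial. This mean is at least $c\sqrt{nz}$ with probability tending to $1$. The Carbery--Wright inequality \cite{CW} states that $\P(|P|\le\epsilon\|P\|_2)\le C_p\epsilon^{1/p}$ for such a polynomial $P$. Hence $\P(|\langle F,w^{\otimes p}\rangle|\le C\sqrt n)\le Cz^{-1/(2p)}+o(1)\to0$.
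\end{proof}

\section{Proof of Theorem \ref{T3}}

By monotonicity in $n$, we may assume that $\beta_{n,d}\to\beta\in(0,\infty)$. Then $z\asymp1$ and $d\asymp n^{\gamma_3}$. The hypothesis on $\alpha$ implies $p\alpha<3/2$, and so $\gamma_3>2p-2\ge p+1$. For large $d$ we thus have \eqref{A}, $\Delta\le d^{-c}$ and $d\ge n^{p+1}$.

Fix a rational $\eta>0$ so small that $M:=d^\eta\le\min(n^{1/20},d^{\delta/2})$ for large $d$. We take $J$ such that $i_*=(1-\eta)J$ is an integer. Labels $i\le i_*$ are called \emph{fine}, and the others \emph{coarse}. By \eqref{omega}, the bound \eqref{long} holds with $\delta'=\delta\eta$ for every long diagram that has a fine leg, provided $J$ and $N$ are large. Let $Y=\sum_{i>i_*}\X^i$, and let $F^{\rm c}$ be given by \eqref{F} with $Y$ in place of $\X$ and the same $\sigma_d$.

\subsection{The spike}

For $-d<j\le d$, put $\mu^i_j=\frac1{2d}\sum_{-d<k\le d}s_i(k)\cos(\pi jk/d)$ and $\mu_j=\sum_{i>i_*}\mu^i_j$. For $j\neq0$, the corresponding sum for the function $(m-|k|)_+$ is a value of a Fej\'er kernel and lies in $[0,\min(m^2,d^2/j^2)]$. (For $m>d$ the function differs from $d-|k|$ by a constant.) So \eqref{tail} gives
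\begin{equation}\label{mu}
\mu_j\le Cd^{-\alpha}\min\big((1+|j|)^{\alpha-1},\,M^{1+\alpha}j^{-2}\big).
\end{equation}
The covariance of $Y$ lies between $0$ and $s$, and equals $s$ for $|k|\ge d/M$. Hence $d^\alpha\mu_j\to c_sa_j$ for fixed $j$. With independent standard Gaussian vectors $g^i_j\in\R^n$, we realize
\[
\X_k^i=\sum_j\sqrt{\mu_j^i}\,h_j(k/d)\,g^i_j\quad(i>i_*),\qquad
Y_k=\sum_j\sqrt{\mu_j}\,h_j(k/d)\,g_j,\qquad g_j=\sum_{i>i_*}\sqrt{\mu^i_j/\mu_j}\;g_j^i .
\]
Let $m_0=\lfloor n^{1/4}\rfloor$, and let $G$ be the matrix with columns $g_j$, $|j|\le m_0$. Then $O=G(G^TG)^{-1/2}$ is a uniformly distributed orthonormal frame. By the usual bounds on singular values, $\|G-\sqrt nO\|_\op$ is $O(\sqrt{m_0})$ in every $L^q$. With $\mathbf v_k=(\sqrt{\mu_j}\,h_j(k/d))_{|j|\le m_0}$, define
\[
\theta=\theta(O)=\frac1{\sqrt{p!}\,\sigma_d}\sum_k(\sqrt n\,O\mathbf v_k)^{\otimes p},\qquad
\xi_n(R)=\frac{n^{p-1}}{p!\,\sigma_d^2}\sum_{k,l}\langle\mathbf v_k,R\mathbf v_l\rangle^p .
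\]
Then $\langle\theta(O),\theta(O')\rangle=n\xi_n(O^TO')$, and $\xi_n(R)\to\beta\xi(R)$ for each fixed finite matrix $R$. Let $P_b$ be the projection onto the frequencies $|j|\le b$.

\begin{lemma}\label{fourier}
We have $\|F^{\rm c}-\theta\|_q\le C_qn^{7/16}$ and $|\xi_n(R)|\le C\|R\|_\op^{p-2}|R|^2$. Moreover, there are $\epsilon_b\to0$, independent of $n$, such that for $\|R\|_\op\le1$ and $P,P'\in\{I,P_b\}$,
\begin{equation}\label{xitail}
|\xi_n(R)-\xi_n(PRP')|\le\epsilon_b|R|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\rho^2=n(d/M)^{-\alpha}$, so that $\|Y_k\|_q\le C\rho$. Removing the Wick ordering changes $\wick{Y_k^{\otimes p}}$ by $O(n^{-1/2}\rho^p)$ in $L^q$. By \eqref{mu},
\[
\|Y_k-\sqrt nO\mathbf v_k\|_q\le C\rho\big(\sqrt{M/m_0}+\sqrt{m_0/n}\big).
\]
Since $\sqrt d\,\rho^p=\sqrt{nz}\,M^{p\alpha/2}$, we get $\|F^{\rm c}-\theta\|_q\le Cn^{3/8}M^{5/4}\le Cn^{7/16}$.

Next consider the function $(k,l)\mapsto d^\alpha\langle\mathbf v_k,R\mathbf v_l\rangle$ under the uniform measure on $\{1,\dots,d\}^2$. Restrict $R$ to frequencies of dyadic sizes $2^a$ and $2^{a'}$. By \eqref{mu}, the supremum of this piece is at most $C2^{(a+a')\alpha/2}\|R\|_\op$. The $h_j(\cdot/d)$ are orthonormal on $\Z/2d\Z$, so its $L^2$ norm is at most $C2^{(a+a')(\alpha-1)/2}|R|$. Its $L^p$ norm is therefore at most
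\[
C2^{-(a+a')(1/p-\alpha/2)}\|R\|_\op^{1-2/p}|R|^{2/p}.
\]
This is summable because $p\alpha<2$, and both bounds on $\xi_n$ follow.
\end{proof}

In particular $\xi(Q)\le C|Q|^2$ for $0\le Q<I$. The numerator in \eqref{betac} is at least $|Q|^2/2$, so $\beta_c>0$. Taking $Q$ supported on $j=0$ shows that $\beta_c<\infty$.

\begin{lemma}\label{spike}
Let $\varsigma$ tend to a positive limit, and put $\beta'=\beta/\lim\varsigma^2$. For large $n$ the following hold.

{\rm(i)} If $\beta'>\beta_c$, there is $g:V\to[0,1]$, with Lipschitz constant $o(1)$, such that $\E g(\varsigma Z)\le\e^{-cn}$ and $\E g(\theta+\varsigma Z)\ge1-\e^{-cn}$.

{\rm(ii)} If $\beta'<\beta_c$ and $0<a<1/4$, then
\[
\P\big(|\langle\hat u,Ow\rangle|\ge2n^{-a/2}\big)\le\exp(-n^{1-3a})
\]
for every deterministic unit vector $w$ and every unit vector $\hat u$ that is a function of $\theta+\varsigma Z$ and of independent randomness.
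\end{lemma}

\begin{proof}
Only the properties of $\xi_n$ listed above are used, so by scaling we may take $\varsigma=1$. Let $\Lambda$ be the density of $\theta+Z$ with respect to the law of $Z$, and put $D=\E\log\Lambda(\theta+Z)$.

\emph{Step 1: a second moment bound.} Let $R=O'^TO$, with $O'$ an independent copy of $O$. By invariance, $\E[G\mid O]=\sqrt{n'}\,O$ with $n'\sim n$. Jensen's inequality gives
\[
\E\,\e^{n|R|^2/4}\le\E\,\e^{n|O'^TG|^2/(4n')}\le\e^{C\sqrt n}.
\]
Let $\P_U(\mathcal B)$ be the probability that the overlap $O'^TO''$ of two independent posterior samples, given the observation $U$, lies in $\mathcal B$. We have $\E[\Lambda(Z)^2\P_Z(\mathcal B)]=\E[\e^{n\xi_n(R)}1_{\mathcal B}(R)]$. So for $0<\lambda\le2$,
\begin{equation}\label{second}
\E[\Lambda(Z)^\lambda\P_Z(\mathcal B)]\le\big(\E[\e^{n\xi_n(R)}1_{\mathcal B}(R)]\big)^{\lambda/2}.
\end{equation}
From now on, $R=O'^TO$ is the overlap of $O$ with a posterior sample $O'$. For $\lambda=1$, the left side of \eqref{second} is then $\P(R\in\mathcal B)$. By \eqref{xitail}, $\xi_n\le C+|\cdot|^2/8$ on contractions. Hence
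\begin{equation}\label{apriori}
\E[\Lambda(Z)^\lambda\P_Z(|\cdot|^2\ge K)]\le\exp\big(\lambda n(C-K/8)/2\big)\qquad(K>0).
\end{equation}
In particular $\E|R|^2\le C$.

\emph{Step 2: the free energy.} For any signal $\theta_u$ that is affine in $u$, the derivative in $u$ of the corresponding $D$ is
\begin{equation}\label{der}
\E\big\langle\partial_u\theta_u,\ \E[\theta_u\mid\theta_u+Z]\big\rangle .
\end{equation}
Let $\theta^b(O)=\theta(OP_b)$ and $\theta_u=(1-u)\theta^b+u\theta$. Step 1 applies to $\theta_u$ uniformly in $u$ and $b$, because its overlap function is a convex combination of the $\xi_n(PRP')$. By \eqref{der} and \eqref{xitail}, replacing $\theta$ by $\theta^b$ changes $D$ by at most $C\epsilon_bn$.

For fixed $b$ we have $\theta^b=\sqrt n\,O^{\otimes p}A_n$, where $A_n\to A$ and $\langle A,Q^{\otimes p}A\rangle=\beta\xi(Q)$. By \eqref{der}, replacing $A_n$ by $A$ costs $o(n)$. As $A$ is symmetric, noise outside $V$ plays no role. We apply Proposition \ref{cmx}, with $t=1/2$, to the $2b+1$ relevant columns of $\sqrt nO$.

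These columns are within $O(1)$ of those of $G$ in $L^2$. So \eqref{der} shows that $\psi$ is the function of the Gaussian prior, $\psi(h)=\tr h-\frac12\log\det(I+2h)$. By rotation invariance we may condition on $O$, and the Gaussian Poincar\'e inequality gives $\Var f_n(t,h)=O(1/n)$. Also $f_n$ is locally Lipschitz in $(\sqrt t,\sqrt h)$, with a constant bounded in $L^2$, since the injective norms of the noises are $O(\sqrt n)$. This proves the required concentration. Finally, $\inf_{h\ge0}\{\psi(h)-\tr(Qh)\}$ equals $\frac12(\tr Q+\log\det(I-Q))$ if $Q<I$, and $-\infty$ otherwise. Letting $b\to\infty$, we obtain
\[
\lim_n\frac Dn=\frac12\sup_{0\le Q<I}\big\{\beta\xi(Q)+\tr Q+\log\det(I-Q)\big\}<\infty .
\]
The limit is $0$ for $\beta\le\beta_c$ and positive for $\beta>\beta_c$.

\emph{Step 3: concentration.} Write $\Lambda$ for $\Lambda(\theta+Z)$, and let $|\lambda|\le1/2$. The quantity $|\nabla\log\Lambda|^2$ is the posterior mean of $n\xi_n(O'^TO'')$. It is thus at most $Cn(K+m_0\P_{\theta+Z}(|\cdot|^2\ge K))$. Use \eqref{apriori} with exponent $1+\lambda$ and $K$ large, together with $\E\Lambda^\lambda\ge\e^{\lambda D}\ge\e^{-Cn}$. This gives
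\[
\E[\Lambda^\lambda|\nabla\log\Lambda|^2]\le Cn\,\E\Lambda^\lambda .
\]
These expectations do not change if we condition on $O$. The logarithmic Sobolev inequality for $Z$ and Herbst's argument give $\log\E\Lambda^\lambda\le\lambda D+C\lambda^2n$. Hence, for every $\epsilon>0$,
\begin{equation}\label{conc}
\P(|\log\Lambda(\theta+Z)-D|\ge\epsilon n)\le2\e^{-c(\epsilon)n}.
\end{equation}
For (i), take $g=\min(1,(4D^{-1}\log\Lambda-1)_+)$, and use \eqref{conc} and $\E\Lambda(Z)=1$. The Lipschitz constant of $g$ is at most $4|\theta|/D\le C\sqrt{m_0/n}$.

\emph{Step 4: proof of {\rm(ii)}.} Choose $\rho>0$ with $(1+\rho^2)\beta<\beta_c$. Add a second observation $U'=\rho\theta+Z'$ with independent noise, which is not used to sample $O'$. The pair of observations is equivalent to a single one with signal $\sqrt{1+\rho^2}\,\theta$. By Step 2 and \eqref{conc}, an event that is exponentially unlikely under pure noise is also exponentially unlikely in the presence of the signal.

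Fix $b$ and $\epsilon>0$, and apply this to the event $\{\langle\theta^b(O'),U'\rangle\ge\rho\epsilon n\}$. Under pure noise it has probability at most $\e^{-cn}$, since $|\theta^b|^2\le C_bn$. With the signal, it has probability at least $\frac12\P(\xi_n(P_bR)\ge\epsilon)$. For $b$ large, \eqref{xitail} and \eqref{apriori} now give $\P(\xi_n(R)\ge2\epsilon)\le\e^{-cn}$.

Outside this event, $\xi_n(R)\le\min(2\epsilon,C|R|^p)\le|R|^2/8$ if $\epsilon$ is small, because $p\ge3$. So \eqref{second} yields $\P(|R|\ge n^{-a})\le\exp(-cn^{1-2a})$. With $q=\lceil n^{1-3a}\rceil$,
\[
\E\langle\hat u,Ow\rangle^{2q}\le\big\|\E[(Ow)^{\otimes2q}\mid\theta+Z]\big\|_2=\big(\E\langle w,Rw\rangle^{2q}\big)^{1/2}\le2n^{-aq}.
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Comparison with the Wishart tensor}

We first show that $F$ is close to a tensor with a Gaussian component of nonvanishing variance. Put $\widetilde F=F_0+\sqrt{t_0+t}\,Z$.

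\begin{lemma}\label{replace}
$(\dtv+\dw)(F,\widetilde F)\to0$.
\end{lemma}

\begin{proof}
Let $U_u=F_u+\sqrt{(1-u)t_0+t}\,Z$. For a test function $g$,
\[
\frac{d}{du}\E g(U_u)=\frac1{2u}\,\E\big[\langle\sqrt uF^{\rm w},\nabla g(U_u)\rangle-ut_0\operatorname{div}\nabla g(U_u)\big].
\]
Apply Lemma \ref{expand} with $T=\sqrt uF^{\rm w}$ and $j=i_*$. The first term of \eqref{exp} cancels the last term above, and every $T_\G$ contains a factor $\sqrt u$. We claim that $\|T_\G\|_2\le C\sqrt u\,d^{-c}$. For closed diagrams, and for long ones with a fine leg, this follows from Lemma \ref{closed} and \eqref{long}.

The other diagrams have legs, all of them coarse. Vertex $1$ then has $p$ edges of label $0$. They go to at least two different vertices, since $\G$ is connected and not closed. So every partition in \eqref{openb} has a block with $|B|\ge3$. By \eqref{ends} and $d\ge n^{p+1}$, this block has $\omega_L(B)\le n^{-3/2}$. Lemma \ref{open} with $i=i_*$ gives $\|T_\G\|_2^2\le Cu(\log d)^{2v}M^2n^{-1/2}$, which proves the claim.

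By Lemma \ref{ibp}(ii), the derivative is at most $Cu^{-1/2}d^{-c}\min(\|g\|_\infty,\|\nabla g\|_\infty)$ in absolute value. Integrate in $u$ and use Lemma \ref{ibp}(i).
\end{proof}

In the next two lemmas, $J$ and $N$ are large, and the exponents $c_0,c_1>0$ do not depend on them.

\begin{lemma}\label{transfer}
Let $U=F_0+\sqrt{t'}Z$ with $t_0/2\le t'\le1$, and put $\varsigma^2=1-t_0+t'$. For every $q$ and every measurable $g$ with values in $[0,1]$,
\[
\E g(O,U)\le\exp(n^{1-c_0})\,\E g(O,\theta+\varsigma Z)+C_qn^{-q}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal F$ be generated by the $g_j^i$, $i>i_*$. Apply Lemma \ref{expand} with $j=i_*$ and $T=F_0-F^{\rm c}$, allowing $\phi$ to depend on $\mathcal F$. We have $\E[T\otimes F_0]=(1-t_0-t_{\rm c})I$, where $t_{\rm c}\le Cd(d/M)^{-p\alpha}$. In particular $|t_{\rm c}I|\le Cn^{1-p/2}M^{3/2}\le C$. Closed diagrams, and long ones with a fine leg, also have bounded norm.

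For the other diagrams we use Lemma \ref{open} with $i=i_*$ and $L=d/M$. A block with one vertex has $\omega_L=zM^{p\alpha-2}$. Up to logarithms, a partition contributes at most
\begin{itemize}
\item $nM^2d^{-2\delta}$, if some block has at least two vertices;
\item $M^2$, if all blocks are singletons and $\ex(\pi)\ge1$;
\item $nM\cdot M^{v(p\alpha-2)}\le nM^{2p\alpha-3}$ otherwise, since $\G$ is then a tree and $\ell=(p-2)v+2\ge p$.
\end{itemize}
As $p\alpha<3/2$, all three are $O(n^{1-c})$. By Lemmas \ref{ibp}(ii) and \ref{fourier}, \eqref{stein} holds conditionally on $\mathcal F$, with $\|\Xi\|_q\le C_qn^{1/2-c_0}$ for all $q$. Let $f$ be the conditional density of $U$ with respect to $\mathrm N(\theta,\varsigma^2I)$. It follows that $\|\nabla\log f(U)\|_q\le C_qn^{1/2-c_0}$.

We now work conditionally on $\mathcal F$, with $q\ge2$. Put $\mathcal L=\log(\e+f)$, $I_q=\E\mathcal L(U)^q$ and $S=\|\nabla\log f(U)\|_{2q}^2$. The $I_q$ are finite because $\mathcal L$ grows at most quadratically. Apply the logarithmic Sobolev inequality for $\mathrm N(\theta,\varsigma^2I)$ to $f\mathcal L^{q-1}$. Since $f\log f\ge f\mathcal L-\e$, $\mathcal L^{q-1}\le C_q(1+f)$ and $|\nabla\log(f\mathcal L^{q-1})|\le q|\nabla\log f|$, we get
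\[
I_q\le C_q+C_qS\,I_q^{1-1/q}+I_{q-1}\log I_{q-1}.
\]
As $I_{q-1}\le I_q^{1-1/q}$, this implies $I_q\le C_q(1+S^q)$. Averaging over $\mathcal F$ gives $\|\mathcal L(U)\|_q\le C_qn^{1-2c_0}$. So the event $\{f(U)>\exp(n^{1-c_0})\}$ has probability smaller than any power of $n$. On its complement we change measure.
\end{proof}

\begin{lemma}\label{hidden}
Let $\beta<\beta_c$, choose $\tau$ so that $\beta<(1-\tau^p)\beta_c$, and put $U^-=F_0+\sqrt{t_0/2}\,Z$. If each of $\chi_1,\dots,\chi_\ell$ is of the form $L_{i-1}^{\alpha/2}\X_k^i$ with $i$ coarse, then
\[
\big\|\E[\wick{\chi_1\otimes\dots\otimes\chi_\ell}\mid U^-]\big\|_2^2\le C_\ell\,n^{(1-c_1)\ell},
\]
where $0<c_1\le1/2$.
\end{lemma}

\begin{proof}
Each such $\chi$ has coordinates of bounded variance. Its frequencies $|j|>m_0$ contribute a variance of at most $CM^2/m_0\le Cn^{-3/20}$, by \eqref{mu}. The rest of $\chi$ is $Gw$, with $w$ deterministic and $|w|\le C$, plus a Gaussian vector independent of $U^-$.

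Let $\hat u$ be a unit vector computed from $U^-$ and independent randomness. Use Lemma \ref{spike}(ii) with $3a<c_0$, and then Lemma \ref{transfer}. They give $\|\langle\hat u,Ow\rangle\|_q\le C_qn^{-a/2}$. Therefore $\|\langle\hat u,\chi\rangle\|_q\le C_qn^{1/2-c_1}$.

Let $(\chi_l')$ be a conditionally independent copy of $(\chi_l)$ given $U^-$. Taking $\hat u=\chi_l'/|\chi_l'|$, we get $\|\langle\chi_l,\chi_l'\rangle\|_q\le C_qn^{1-c_1}$. So for $S\subset\{1,\dots,\ell\}$,
\[
\Big\|\E\Big[\bigotimes_{l\in S}\chi_l\Bigm|U^-\Big]\Big\|_2^2=\E\prod_{l\in S}\langle\chi_l,\chi_l'\rangle\le Cn^{(1-c_1)|S|}.
\]
The Wick product is a bounded combination of such products, with the indices outside $S$ paired by copies of $I_n$. Each copy has $|I_n|^2=n\le n^{2(1-c_1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By Lemmas \ref{replace} and \ref{ibp}(i), it suffices to compare $\widetilde F$ with $\varsigma Z$, where $\varsigma^2=1+t$.

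Let $\beta>\beta_c$, and take $g$ from Lemma \ref{spike}(i). Lemma \ref{transfer}, applied to $1-g$, gives $\E g(\widetilde F)\to1$, whereas $\E g(\varsigma Z)\to0$. Hence $\dtv\to1$. The Lipschitz constant of $g$ tends to $0$, so $\dw\to\infty$.

Let $\beta<\beta_c$, with $\tau$ as in Lemma \ref{hidden}. Apply Lemma \ref{expand} with $j=J$, $T=F_0$ and $U=\widetilde F$. By Lemma \ref{ibp}(ii), the closed diagrams and the long ones with a fine leg contribute $o(1)$ to $\|\Xi\|_2$ in \eqref{stein}. It remains to treat a long diagram whose smallest leg label $i$ is coarse.

Write $\widetilde F=U^-+\sqrt{t_0/2+t}\,Z'$, with $Z'$ independent of $U^-$ and of the fields. In $\E\langle T_\G,\nabla^{v-1}\phi(\widetilde F)\rangle$ we may replace $T_\G$ by $\E[T_\G\mid U^-]$, and then integrate by parts $v-1$ times in $Z'$. Since $t_0\ge c$, the contribution to $\|\Xi\|_2$ is at most $C\|\E[T_\G\mid U^-]\|_2$. Use Lemma \ref{hidden} to bound the Wick product in the proof of Lemma \ref{open}. This shows that $\E[T_\G\mid U^-]$ satisfies \eqref{openb} with an extra factor $n^{-c_1\ell}$.

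Consider a partition with $v_1$ singleton blocks. By \eqref{omega}, $\prod_B\omega_L(B)\le Cd^{-\delta(v-v_1)}$. Moreover,
\[
\ell+2\ex(\pi)=2+\sum_B(b_B-2)\ge v_1-\frac{v-v_1}2 .
\]
Distinguishing the cases $v_1\le v/2$ and $v_1>v/2$, we obtain
\[
n^{-c_1\ell-\ex(\pi)}\prod_B\omega_L(B)\le C\max\big(d^{-\delta v/2},n^{-c_1v/4}\big)\le Cd^{-\delta'v},
\]
where $\delta'>0$ does not depend on $J$ or $N$. For $J$ and $N$ large, the computation \eqref{long} gives $\|\E[T_\G\mid U^-]\|_2\le C/d$. Thus \eqref{stein} holds for $\widetilde F$ with zero mean and $\|\Xi\|_2\to0$, and \eqref{fisher} completes the proof.
\end{proof}

\end{document}
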